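\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Kernel ridge regression under power-law data:\\ exact risk at every decay exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
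We determine the expected excess risk of kernel ridge regression (KRR) on Gaussian data with covariance eigenvalues proportional to $j^{-\alpha}$. One formula covers every $\alpha\ge0$, every dimension $d\ge(\log n)^2$, all polynomial and radial kernels, and every target with a moment of order above two. Its relative error is smaller than any power of $1/\log n$. The ridge may vanish like a power of $1/\log n$, and it may be zero for the Laplace and Mat\'ern kernels. In this formula the effective ridge is a function of the input. For $\alpha<1$ and polynomial sample sizes the function is essentially constant, which recovers the risk theorem of Wortsman and Loureiro. For $\alpha>1$ it need not be, and the usual scalar formula can underestimate the risk by an unbounded factor. We also find the exact eigenvalue asymptotics of Mat\'ern kernels for $\alpha>1$, and deduce that the variance of Laplace interpolation is asymptotic to $\alpha\sigma_\varepsilon^2/(2\log n)$.
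\end{abstract}

\section{Introduction}

Suppose we observe $n$ independent pairs $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ with $y_i=f_\star(x_i)+\varepsilon_i$. The noise is independent of the input, centered, and has variance $\sigma_\varepsilon^2$. Given a kernel $k$ with Gram matrix $K$ and a ridge $\lambda\ge0$, the KRR predictor and its excess risk are
\begin{equation}
\hat f_\lambda(x)=\sum_{i=1}^nk(x,x_i)\big[(K+\lambda\Id)^{-1}y\big]_i,\qquad R(\hat f_\lambda)=\|\hat f_\lambda-f_\star\|^2_{L^2(\gamma)}.
\end{equation}
The inputs follow the power-law model of Wortsman and Loureiro \cite{WL}:
\begin{equation}
\gamma=\mathcal N(0,\Sigma),\qquad\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_d),\qquad\sigma_j\propto j^{-\alpha},\qquad\Tr\Sigma=1.
\end{equation}
Let $T$ be the integral operator of $k$ on $L^2(\gamma)$.

Theorem 1 of \cite{WL} describes the risk up to an additive $o(1)$: KRR shrinks the target along the eigenfunctions of $T$, with a ridge enlarged by the tail of the spectrum. It concerns a Hermite kernel, $\lambda>0$, $\alpha<1$ and $n\asymp d^\kappa$, where neither $\kappa$ nor $\kappa/(1-\alpha)$ is an integer. Other kernels and the range $\alpha\ge1$ were left open. Rizzi, Wortsman and Loureiro \cite{RWL} have since treated polynomial inner-product kernels and polynomial targets, for both $\alpha<1$ and $\alpha>1$. They use the deterministic equivalent of \cite{CM,MS}, which we call the \emph{scalar formula}:
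\begin{equation}\label{eq:scalar}
\mathsf R_\star=\frac{\|f_\star-S_\star f_\star\|_2^2+\sigma_\varepsilon^2\Tr S_\star^2/n}{1-\Tr S_\star^2/n},\qquad S_\star=T\Big(T+\frac{\lambda_\star}n\Big)^{-1},\qquad\lambda_\star=\lambda+\frac{\lambda_\star}n\Tr S_\star .
\end{equation}
In both works a single number $\lambda_\star>0$ measures the regularization. For $\alpha>1$, however, even the norm of the input fails to concentrate, and some regions are sampled much more densely than others. This leads to our question:
\begin{center}
\textit{What describes the risk for all decay exponents and general targets, beyond polynomial kernels?}
\end{center}
Our \textbf{main contributions} are:
\begin{itemize}
\item \textbf{Exact risk for every $\alpha$.} Theorem \ref{thm:main} gives the expected risk with vanishing relative error, in terms of an input-dependent ridge. It includes integer $\kappa$, the critical exponent $\alpha=1$, the range $\alpha>1$ and superpolynomial sample sizes. Nothing is assumed about the eigenfunctions.
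\item \textbf{Scope of the scalar formula.} For $\alpha<1$ the theorem reduces to \eqref{eq:scalar} (Corollary \ref{cor:weak}). For $\alpha>1$, formula \eqref{eq:scalar} is false in general (Corollary \ref{cor:strong}).
\item \textbf{Sharp spectrum and variance.} For $\alpha>1$, Mat\'ern kernels do not inherit the decay $m^{-\alpha}$ of the data. We compute their eigenvalues and their variance, with constants.
\end{itemize}

\subsection*{Further related works}
\paragraph{KRR with anisotropic data:} Karkada et al.\ \cite{KTLS} propose approximate Hermite eigenfunctions for rotation-invariant kernels. Kaushik et al.\ \cite{KRM} approximate inner-product kernel matrices in high effective dimension and bound the bias from below. Paquette et al.\ \cite{PXZ} show that polynomial random features keep the exponent $\alpha>1$ of the data.

\paragraph{Deterministic equivalents:} The theorem of \cite{WL} is derived from \cite{MMM}. The results of \cite{CM,MS} assume concentration of quadratic forms of the features, and lead to a scalar ridge. Input-dependent self-consistent equations like ours were derived for Gaussian process regression by Malzahn and Opper \cite{MO}, through a non-rigorous replica approximation. Our contribution is the proof that they are exact in this model. The leave-one-out updates we use are standard.

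\paragraph{Interpolation:} Laplace interpolation is inconsistent in fixed dimension \cite{RZ}. Spectra $m^{-1}(\log m)^{-b}$ with $b>1$ are benign for independent sub-Gaussian features \cite{BLLT}. The idea that a narrow component of the kernel acts as a ridge is taken from \cite{BMR,HHLS}.

\subsection*{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the norm of $L^p(\gamma)$, $\HH$ for the RKHS, and $k_x=k(x,\cdot)$. Integrals over inputs are with respect to $\gamma$. We write $a\lesssim b$ if $a\le(\log n)^Cb$ for a constant $C$, and likewise in the operator order. A quantity is \emph{negligible}, written $\negl$, if it is $O((\log n)^{-A})$ for every $A$. An event is \emph{rare} if its probability is $O(n^{-A})$ for every $A$. Constants never depend on $n$, $d$ or the target.

\section{Main results}

We consider the following kernels.

\begin{definition}[Kernels]\label{def:kernels}
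A kernel is \emph{radial} if $k(x,x')=\int e^{-t|x-x'|^2}\mu(dt)$ for a probability measure $\mu$ on $[0,\infty)$. It is \emph{rough of order $\nu>0$} if moreover, for large $t$, $\mu$ has a density asymptotic to $c_\mu\nu t^{-1-\nu}$ with $c_\mu>0$. A positive semi-definite kernel is \emph{polynomial} if it is a polynomial of degree at most $M_0$ in each argument and $k(x,x)\le C(1+|x|^2)^{M_0}$.
\end{definition}

By \cite{Sch}, the radial kernels are, up to normalization, all the continuous functions of $|x-x'|$ that are positive semi-definite in every dimension. The Mat\'ern kernel of smoothness $\nu$ is rough of order $\nu$. The Laplace kernel $e^{-|x-x'|}$ has $\nu=1/2$ and $c_\mu=\pi^{-1/2}$. Polynomial kernels include those of \cite{RWL}. They also include the Hermite kernel of \cite{WL}, in the finite-degree form used in their proof:
\begin{equation}\label{eq:hermite}
k(x,x')=\sum_{|\beta|\le M_0}\xi_{|\beta|}\binom{|\beta|}{\beta}\sigma^\beta\,\mathrm{He}_\beta(\Sigma^{-1/2}x)\,\mathrm{He}_\beta(\Sigma^{-1/2}x').
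\end{equation}
Here the bound on the diagonal follows from $\mathrm{He}_j(z)^2\le C_j(1+z^2)^j$.

\subsection{Spectrum and delocalization for radial kernels}

For $\alpha>1$, set
\[
a_\alpha=\Big(\frac8{\zeta(\alpha)}\Big)^{1/\alpha}\int_0^\infty y(\sinh y)^{2/\alpha-2}\,dy,\qquad\tau_n=c_\mu\Big(\frac{a_\alpha}{\log n}\Big)^{\alpha\nu}.
\]

\begin{proposition}\label{prop:spec}
Let $\alpha>1$ and let $k$ be rough of order $\nu$. As $m\to\infty$ with $d/\log m\to\infty$, the $m$-th eigenvalue of $T$ satisfies
\[
\lambda_m\sim\frac{\alpha\nu\,c_\mu\,a_\alpha^{\alpha\nu}}{m(\log m)^{1+\alpha\nu}}.
\]
\end{proposition}

\begin{proof}[Sketch of the proof]
A Gaussian kernel of parameter $t$ spreads its trace over about $\exp(a_\alpha t^{1/\alpha})$ eigenvalues. Averaging over $t$ gives the counting function at a coarse resolution. The leading coordinates split off as a tensor factor, which smooths the counting function enough to give it pointwise. Appendix \ref{app:spec} has the full proof.
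\end{proof}

The next statement replaces all assumptions on eigenfunctions. It says that a function of moderate RKHS norm cannot resemble the indicator of a set of measure $1/n$.

\begin{proposition}\label{prop:four}
Let $\alpha\ge0$ and $d\ge(\log n)^2$. Let $k$ be radial, where $\mu$ may now depend on $n$ and have mass at most one. Then $n\|g\|_4^4$ is negligible, uniformly over $g$ with $\|g\|_\HH\lesssim1$ and $\|g\|_2^2\lesssim1/n$.
\end{proposition}

\begin{proof}[Sketch of the proof]
The narrow components of $g$ are small away from a few centers. Far from the centers we extrapolate $g$ along the Ornstein--Uhlenbeck flow and use hypercontractivity. Near a center we extrapolate along a dilation, which expands volume by a large factor. See Appendix \ref{app:four}.
\end{proof}

\subsection{Consequences for learning}

\begin{assumption}\label{ass}
The exponent $\alpha\ge0$ and a constant $C_0$ are fixed, $n\to\infty$, and $d\ge(\log n)^2$. The kernel is radial with fixed $\mu$, or polynomial with fixed $M_0$ and $C$. The ridge satisfies $0\le\lambda\le(\log n)^{C_0}$. If $k$ is not rough, we also require $\lambda\ge(\log n)^{-C_0}$.
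\end{assumption}

For a positive function $h$, acting on $L^2(\gamma)$ by multiplication, define
\begin{equation}\label{eq:ch}
c_h(x,y)=k(x,y)-\ip{k_x}{(T+h/n)^{-1}k_y}_{L^2(\gamma)}.
\end{equation}

\begin{definition}[Local ridge]\label{def:system}
The \emph{local ridge} $\Lambda$, the \emph{shrinkage operator} $S$ and the \emph{weight} $\omega$ are given by
\begin{equation}\label{eq:system}
\Lambda(x)=\lambda+c_\Lambda(x,x),\qquad S=T\Big(T+\frac\Lambda n\Big)^{-1},\qquad\omega(y)=1+\frac1n\int S(x,y)^2\omega(x)\,\gamma(dx),
\end{equation}
where $S(x,y)=nc_\Lambda(x,y)/\Lambda(y)$ is the kernel of $S$. The functions $\Lambda$ and $\omega$ are the limits obtained by iterating their equations from $\lambda+k(x,x)$ and from $1$. For a polynomial kernel, \eqref{eq:system} is computed after setting $k$ to zero whenever an argument lies in the rare set $\{|x|>\log n\}$.
\end{definition}

Appendix \ref{app:risk} shows that for large $n$ these limits exist, and that $\Lambda$, $1/\Lambda$ and $\omega$ are all $\lesssim1$.

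\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, let
\[
\mathsf R=\int\omega\,(f_\star-Sf_\star)^2\,d\gamma+\sigma_\varepsilon^2\int(\omega-1)\,d\gamma .
\]
Fix $p>2$ and $A>0$. For all large $n$, and simultaneously for all $f_\star\in L^p(\gamma)$ and $\sigma_\varepsilon\ge0$,
\[
\big|\EE R(\hat f_\lambda)-\mathsf R\big|+\|\EE\hat f_\lambda-Sf_\star\|_2^2\le\frac{\mathsf R}{(\log n)^A}+\frac{\|f_\star\|_p^2+\sigma_\varepsilon^2}{n^A}.
\]
\end{theorem}

The proof is in Appendix \ref{app:risk}.

\begin{remark}
We comment on the scope of Theorem \ref{thm:main}.
\begin{itemize}
\item The target may depend on $n$ and need not belong to $\HH$. One always has $\|f_\star\|_2\lesssim n\|f_\star-Sf_\star\|_2$. Hence the bias is given with vanishing relative error whenever $\|f_\star\|_p/\|f_\star\|_2$ is at most polynomial in $n$. A moment above two is also used in \cite{MMM}.
\item If $\Lambda$ and $\omega$ are constant, then $\mathsf R=\mathsf R_\star$.
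\item The theorem does not cover $\lambda=0$ for smooth kernels. For polynomial inner-product kernels that case is studied in \cite{RWL}.
\end{itemize}
\end{remark}

The two corollaries below are proved in Appendix \ref{app:cor}.

\begin{corollary}[Weak anisotropy]\label{cor:weak}
In Theorem \ref{thm:main}, let $\alpha<1$, $n\le d^{C}$, and let $\lambda>0$ be fixed. Then
\[
\EE R(\hat f_\lambda)=(1+o(1))\,\mathsf R_\star+O\big(n^{-A}(\|f_\star\|_p^2+\sigma_\varepsilon^2)\big).
\]
Suppose in addition that $k$ is the kernel \eqref{eq:hermite}, that $n\asymp d^\kappa$ with $\kappa$ not an integer, and that $\|f_\star\|_p$ and $\sigma_\varepsilon$ are bounded. Then $\lambda_\star\to\lambda+\sum_{m>\kappa}\xi_m$ and $\EE\|\hat f_\lambda-S_\star f_\star\|_2^2\to0$.
\end{corollary}

The last sentence gives $R(\hat f_\lambda)=\|f_\star-S_\star f_\star\|_2^2+o_{\PP}(1)$, which is Theorem 1 of \cite{WL}. We read that theorem as in \cite{MMM}, with the norm squared, the ridge counted once, and the unlearned part of the target included.

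\begin{corollary}[Strong anisotropy]\label{cor:strong}
In Theorem \ref{thm:main}, let $\alpha>1$ and let $k$ be rough of order $\nu$.
\begin{enumerate}
\item[(i)] We have $\lambda_\star\sim\lambda+\tau_n$, and the variance term satisfies
\[
\int(\omega-1)\,d\gamma\sim\frac{\alpha\nu}{\log n}\cdot\frac{\tau_n}{\lambda+\tau_n}.
\]
\item[(ii)] For every target, the bias term of $\mathsf R$ is within a power of $\log n$ of $\|f_\star-S_\star f_\star\|_2^2$.
\item[(iii)] For $\lambda=\sigma_\varepsilon=0$ there are targets $f_\star\in L^\infty(\gamma)$, depending on $n$, with $\EE R(\hat f_0)/\mathsf R_\star\to\infty$.
\end{enumerate}
\end{corollary}

\begin{example}[Laplace interpolation]
Let $k(x,x')=e^{-|x-x'|}$, $\lambda=0$, $\alpha>1$, and fix $\sigma_\varepsilon>0$. Suppose that $f_\star=T^bg$ for some fixed $b>0$, with $\|g\|_2$ and $\|f_\star\|_p$ bounded. By (ii) the bias is polynomially small, so
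\[
\EE R(\hat f_0)\sim\frac{\alpha\,\sigma_\varepsilon^2}{2\log n}.
\]
For $\alpha=2$, the ridge felt at a typical input is $\tau_n=\sqrt{3\pi}/\log n$.
\end{example}

\begin{example}[Sparsely sampled regions]
In the same setting, consider the half-space where the first coordinate exceeds $\sqrt{2(1-\epsilon)\sigma_1\log n}$. It contains $n^{\epsilon+o(1)}$ training points. The local ridge there is at least a constant times $\epsilon^{-\alpha/2}\tau_n$, by \eqref{eq:lower}. The predictor is thus regularized more strongly where data are scarce, which is the reason for (iii).
\end{example}

\section*{Conclusion}
The shrinkage description of KRR on power-law data extends to all decay exponents once the effective ridge may depend on the input. This dependence disappears for $\alpha<1$ and is necessary for $\alpha>1$. We have not treated the fluctuations of the risk, interpolation with the Gaussian kernel, or inner-product and Hermite kernels of infinite degree.

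\appendix
\section{Spectrum of Rough Kernels}\label{app:spec}

Here $\alpha>1$, $k$ is rough, and $D\to\infty$ with $d/D\to\infty$. Negligible means $O(D^{-A})$ for every $A$. For a positive trace-class operator $U$ with nonzero eigenvalues $u_i$, put
\[
m_U=\sum_iu_i\,\delta_{\log(1/u_i)},\qquad N_U(u)=\#\{i:u_i>u\},\qquad F_U(u)=\Tr\, uU(U+u)^{-1}.
\]
Then
\begin{equation}\label{eq:NF}
N_U(e^{-y})=\int_{y'<y}e^{y'}m_U(dy'),\qquad F_U(e^{-y})=\int\frac{m_U(dy')}{1+e^{y-y'}}.
\end{equation}
The map $U\mapsto F_U(u)$ is monotone, concave, subadditive and at most $\Tr U$. It is therefore $1$-Lipschitz in trace norm.

\subsection{Gaussian kernels and their mixtures}

Let $T_t$ be the operator of $e^{-t|x-x'|^2}$. By \cite[Section 4.3.1]{RW}, its eigenvalues are $\prod_j(1-q_j)q_j^{\beta_j}$ for $\beta\in\mathbb Z_{\ge0}^d$, where
\[
q_j=\frac{N_j}{1+N_j},\qquad N_j=\frac{\sqrt{1+8t\sigma_j}-1}2 .
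\]
Let $w_j=\log(1/q_j)$ and let $E_j$ be independent standard exponential variables. Then $m_{T_t}$ is the law of
\[
Y_t=\sum_j\big(\log(1+N_j)+Z_j\big),\qquad Z_j=w_j\lfloor E_j/w_j\rfloor .
\]
Set $H(t)=\EE Y_t$, a continuous increasing function.

\begin{lemma}\label{lem:gauss}
For all $t,y>0$,
\[
\PP(|Y_t-H(t)|>y)\le2\exp\Big(-\frac{cy^2}{1+H(t)+y}\Big),\qquad\sum_j\EE Z_j^3\le C(1+H(t)).
\]
If $1\ll t\ll d^\alpha$, then $H(t)\sim a_\alpha t^{1/\alpha}$, $tH'(t)\sim H(t)/\alpha$, and $\operatorname{Var}Y_t\sim a't^{1/\alpha}$ for some $a'>0$.
\end{lemma}

\begin{proof}
We have $Z_j\le E_j$ and $\PP(Z_j\ne0)=q_j\le2t\sigma_j$. Fix $b\in(1/\alpha,1)$. For small $\theta>0$, H\"older's inequality gives $\EE(Z_j^2+Z_j^3)e^{\theta Z_j}\le C\min(1,t\sigma_j)^b$. The sum over $j$ is at most $C(1+\min(d,t^{1/\alpha}))\le C'(1+H(t))$. The Chernoff bound gives the first claim.

Next, $H(t)=\sum_j\mathsf h(t\sigma_j)$, where $\mathsf h(v)=(N+1)\log(N+1)-N\log N$ and $v=N(N+1)/2$. The summands of $H$, $tH'$ and $\operatorname{Var}Y_t$ are continuous functions of $v=t\sigma_j$, bounded by $C\min(v^b,\log(2+v))$. So all three are Riemann sums of mesh $(1+o(1))(\zeta(\alpha)/t)^{1/\alpha}$. For $H$ the limiting integral is
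\[
\int_0^\infty\mathsf h(y^{-\alpha})\,dy=\int_0^\infty v^{-1/\alpha}\,d\mathsf h(v).
\]
Substituting $d\mathsf h=w\,dN$, $N=1/(e^w-1)$ and $v=1/(8\sinh^2(w/2))$ gives $a_\alpha$. An integration by parts gives the factor $1/\alpha$ for $tH'$.
\end{proof}

The next lemma is an operator version of a familiar fact about mixed sources \cite{Han}.

\begin{lemma}\label{lem:mix}
Let $U=\int T_t\,\tilde\mu(dt)$ with $\tilde\mu\le\mu$, let $Q(y)=\int\PP(Y_t>y)\tilde\mu(dt)$, and let $l=\log^2D$. Then
\[
Q(y+5l)-\negl\le m_U((y,\infty))\le Q(y-5l)+\negl ,
\]
where the upper bound requires $\tilde\mu$ to be supported in $[0,D^C]$. The same holds for Gaussian kernels on any subset of the coordinates.
\end{lemma}

\begin{proof}
By \eqref{eq:NF}, $F_U(e^{-y})$ lies between $m_U((y+l,\infty))-e^{-l}$ and $m_U((y-l,\infty))+e^{-l}$. The lower bound then follows from concavity of $F$.

For the upper bound, use the features $e^{i\sqrt{2t}\ip zx}$ with $z$ standard Gaussian. They give $\|T_t-T_{t'}\|_1\le3|\sqrt t-\sqrt{t'}|$ in trace norm. Cut the range of $\sqrt t$ into cells of length $e^{-l}$. The cells of mass below $e^{-3l}$ have negligible total mass. A remaining cell, of mass $\pi$ and average operator $\bar T$, has $F_{\pi\bar T}(u)=\pi F_{\bar T}(u/\pi)\le\pi F_{\bar T}(ue^{3l})$. Subadditivity and the Lipschitz property give $F_U(u)\le\int F_{T_t}(ue^{3l})\tilde\mu(dt)+\negl$.
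\end{proof}

\subsection{Proof of Proposition \ref{prop:spec}}

It suffices to show that $N_T(e^{-D})\sim\rho e^D$, where $\rho=\alpha\nu c_\mu a_\alpha^{\alpha\nu}D^{-1-\alpha\nu}$.

\emph{Step 1: a window of bandwidths.} Let $W=\sqrt D\log D$, $\mathcal I=\{t:|H(t)-D|\le W\}$ and $H(t_0)=D$. By Lemma \ref{lem:gauss}, on $\mathcal I$ we have $t/t_0=1+O(W/D)$ and $\mu(dt)=(1+o(1))\rho\,dH(t)$. Write $T=T_-+T_{\mathcal I}+T_+$ according to whether $t$ is below, in or above $\mathcal I$. Lemmas \ref{lem:gauss} and \ref{lem:mix} give
\begin{equation}\label{eq:outside}
m_{T_-}\big((D-W/2,\infty)\big)+m_{T_+}\big((-\infty,D+W/2]\big)=\negl .
\end{equation}
So $N_{T_\pm}(\delta e^{-D})=\negl\cdot e^D$ for every fixed $\delta>0$. The same holds for any operator of negligible trace. Recall Weyl's inequality $N_{U+V}(u+v)\le N_U(u)+N_V(v)$. It lets us discard these operators, provided we prove $uN(u)\sim\rho$ for what remains, for all $u\asymp e^{-D}$.

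\emph{Step 2: a tensor factor.} Let $m=\lceil\log^8D\rceil$. On the first $m$ coordinates, the Gaussian kernel is the Fourier transform of $\mathcal N(0,2t\Id_m)$. For $t\in\mathcal I$, its density is $1+o(1)$ times the density for $t_0$ on the set $|\xi|^2\le t_0D^{1/4}$. Both laws give negligible mass to the complement. Multiply by the kernel of the other coordinates and integrate over $\mathcal I$. Each of the operators $T_{\mathcal I}$ and
\[
\tilde T=T_{t_0}^{\le m}\otimes U,\qquad U=\int_{\mathcal I}T_t^{>m}\,\mu(dt),
\]
is then at most $1+o(1)$ times the other, plus a positive operator of negligible trace. So we may work with $\tilde T$.

\emph{Step 3: coarse resolution.} Deleting $m$ coordinates changes the mean of $Y_t$ by $O(m\log D)$ and its variance by $O(m)$. By the Berry--Esseen theorem, replacing this sum by a Gaussian variable changes $Q$ by $O(\mu(\mathcal I)/\sqrt D)=O(\rho\log D)$. The standard deviations are asymptotically constant on $\mathcal I$, and of order $\sqrt D\ll W$. Hence the mixture of Gaussian densities equals $(1+o(1))\rho$ on $|y-D|\le2W/3$. Lemma \ref{lem:mix} yields
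\begin{equation}\label{eq:blocks}
m_U\big((y,y+\log^3D]\big)=(1+o(1))\rho\log^3D\quad\text{uniformly for }|y-D|\le W/2 .
\end{equation}

\emph{Step 4: smoothing.} At $t_0$ we have $\sum_{j\le m}w_j\le Cm(m/D)^{\alpha/2}=o(1)$. So the first $m$ terms of $Y_{t_0}$ sum to $c_0+E_1+\dots+E_m+o(1)$, with $c_0=O(m\log D)$ deterministic and a uniform error. The measure $m_{\tilde T}$ is the convolution of this law with $m_U$. By \eqref{eq:NF}, $uN_{\tilde T}(u)$ lies between two expressions of the form
\[
(1+o(1))\int\mathsf g\big(\log(1/u)-c_0-y\pm o(1)\big)\,m_U(dy),
\]
where $\mathsf g$ is the Gamma$(m+1)$ density. The integrand is negligible for $|y-D|>W/2$. Also $\mathsf g$ is unimodal, with maximum $O(m^{-1/2})=o(\log^{-3}D)$. Summing over the blocks \eqref{eq:blocks} gives $(1+o(1))\rho$. \qed

\subsection{The diagonal}

Let $\varphi$ be a feature map of $k$. Completing the square in \eqref{eq:ch} gives
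\begin{equation}\label{eq:var}
c_h(x,x)=\min_{w\in L^2(\gamma)}\Big\|\varphi(x)-\int w\varphi\,d\gamma\Big\|^2+\frac1n\int hw^2\,d\gamma ,
\end{equation}
with minimizer $w=(T+h/n)^{-1}k_x$. So $c_h(x,x)$ increases with $h$, and it increases when a kernel is added to $k$. For constant $h$, its integral is $F_T(h/n)$.

\begin{lemma}\label{lem:diag}
Let $D=\log n$ and let $h$ be a constant with $h,1/h\lesssim1$. Outside a set of negligible measure, $c_h(x,x)=(1+o(1))\tau_n$. In particular $F_T(h/n)\sim\tau_n$.
\end{lemma}

\begin{proof}
Write $\mathcal I=[t_-,t_+]$. Deleting $T_-$ lowers $c_h(x,x)$ by a nonnegative amount, whose integral is at most $F_{T_-}(h/n)$. What remains is at most $\mu([t_-,\infty))$. Keeping only $T_+$ leaves $\mu((t_+,\infty))$ minus a nonnegative amount, whose integral is $\Tr T_+-F_{T_+}(h/n)$. Both integrals are negligible by \eqref{eq:outside}, and both masses are $(1+o(1))\tau_n$. Apply Markov's inequality.
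\end{proof}

\section{Generalization Error}\label{app:risk}

From now on $D=\log n$, and we write $f=f_\star$.

\subsection{Proof of Proposition \ref{prop:four}}\label{app:four}

Rescale so that $\|g\|_\HH\le1$, hence $|g|\le1$. Fix $A$ and let $\epsilon=D^{-A}$. Since $\|g\|_4^4\le\epsilon^2\|g\|_2^2+\gamma(|g|>\epsilon)$, it suffices to show that $n\gamma(|g|>\epsilon)$ is negligible. Fix an integer $J$, large in terms of $A$ and $\alpha$, and let $\epsilon_1=2^{-J-2}\epsilon$. We can write
\[
g(x)=\mathrm{Re}\int\EE_{\xi\sim\mathcal N(0,2t\Id)}\big[\hat g(t,\xi)e^{i\ip\xi x}\big]\mu(dt),\qquad\int\EE_\xi|\hat g|^2\,d\mu\le1 .
\]

\emph{Step 1: centers.} For a radius $\varrho$, let $t_\varrho=\varrho^{-2}\log(2/\epsilon_1^2)$. Split $g=g_-^\varrho+g_+^\varrho$ according to $t\le t_\varrho$ or $t>t_\varrho$. The kernel of the second part is at most $\epsilon_1^2/2$ at distances $\ge\varrho$. Suppose that $|g_+^\varrho|>\epsilon_1$ at $N$ points with mutual distances $\ge\varrho$. The reproducing property gives $N\epsilon_1\le(N+N^2\epsilon_1^2/2)^{1/2}$, so $N\le2/\epsilon_1^2$.

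Take a maximal such set for each dyadic $\varrho\in[1/n,1]$, and let $\mathcal Z$ be their union. Then $|\mathcal Z|\lesssim1$, and for these radii
\begin{equation}\label{eq:centers}
\mathrm{dist}(y,\mathcal Z)\ge\varrho\quad\Longrightarrow\quad|g_+^\varrho(y)|\le\epsilon_1 .
\end{equation}
Let $\varrho_0=D^{-1/5}$.

\emph{Step 2: far from the centers.} Since $\EE e^{|x|^2/4}\le2$, the set $|x|>3\sqrt D$ has measure $O(n^{-2})$. Let $|x|\le3\sqrt D$ and $\mathrm{dist}(x,\mathcal Z)\ge\varrho_0$. Choose a dyadic $\varrho\in[\varrho_0/4,\varrho_0/2]$. Let $\delta=D^{-3/4}$ and
\[
P_sg(x)=\int g\big(e^{-s}x+\sqrt{1-e^{-2s}}\,x'\big)\gamma(dx').
\]
For $s\le J\delta$, the argument is within $CD^{-1/4}+CD^{-3/8}|x'|$ of $x$. This is below $\varrho_0/2$ except with negligible probability. So $|P_sg_+^\varrho(x)|\le2\epsilon_1$ by \eqref{eq:centers}.

For the other part, $P_se^{i\ip\xi\cdot}(x)=\exp\big(ie^{-s}\ip\xi x-\tfrac12(1-e^{-2s})\ip\xi{\Sigma\xi}\big)$. Its $J$-th derivative in $s$ is at most $C(1+|\ip\xi x|+\ip\xi{\Sigma\xi})^J$. By Cauchy--Schwarz in $(t,\xi)$,
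\[
|(\Id-P_\delta)^Jg_-^\varrho(x)|\le C\delta^J\big(1+\sqrt{t_\varrho}\,|x|+t_\varrho\big)^J\le C\big(D^{-1/20}\log D\big)^J\le\epsilon_1 .
\]
Thus $|(\Id-P_\delta)^Jg(x)|\le(2^{J+1}+1)\epsilon_1$. Expanding the power shows that $|g(x)|>\epsilon$ forces $|P_{j\delta}g(x)|>\epsilon_1$ for some $1\le j\le J$. Nelson's inequality $\|P_sg\|_{1+e^{2s}}\le\|g\|_2$ \cite{Ne} bounds the measure of such $x$ by
\[
J(\|g\|_2/\epsilon_1)^{2+2\delta}\lesssim n^{-1}e^{-D^{1/4}} .
\]

\emph{Step 3: near the centers, $\alpha\le1$.} For any $t>0$, a ball of radius $\varrho_0$ has measure at most $e^{t\varrho_0^2}\prod_j(1+2t\sigma_j)^{-1/2}$. Take $t=D^{6/5}$. For $j>t$ we have $t\sigma_j\le1$. Also $\sum_{j>t}\sigma_j\ge c$, because $\alpha\le1$ and $d\ge D^2$. So each ball has measure at most $e^{-cD^{6/5}}$.

\emph{Step 4: near the centers, $\alpha>1$.} The first two coordinates have a bounded density, so balls of radius $4/n$ have measure $O(n^{-2})$. Let $a$ be a nearest center to $x$, with $4/n\le|x-a|<\varrho_0$. Choose a dyadic $\varrho\in[|x-a|/4,|x-a|/2]$.

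Let $m=\lfloor D^{2/(5\alpha)}\rfloor$ and $\delta=m^{-1/2}$. Let $\Pi_a$ be the orthogonal projection onto an $m$-dimensional subspace of the first $m+1$ coordinates that is orthogonal to $\Sigma^{-1}a$. Set $x_s=x+s\Pi_a(x-a)$. For $s\le J\delta$, \eqref{eq:centers} gives $|g_+^\varrho(x_s)|\le\epsilon_1$. Moreover
\[
\delta^J|\partial_s^Jg_-^\varrho(x_s)|\le C\big(\delta\sqrt{t_\varrho}\,|x-a|\big)^J\le C(\delta\log D)^J\le\epsilon_1 .
\]
Taking a $J$-th difference as before, $|g(x)|>\epsilon$ forces $|g(x_{j\delta})|>\epsilon_1$ for some $1\le j\le J$.

The affine map $x\mapsto x_s$ has Jacobian $(1+s)^m$. By the choice of $\Pi_a$, on the ball $|x-a|<\varrho_0$ it increases $\ip x{\Sigma^{-1}x}$ by at most $3\varrho_0^2/\sigma_{m+1}\le C$. A change of variables gives
\[
\gamma\big\{|x-a|<\varrho_0,\ |g(x_{j\delta})|>\epsilon_1\big\}\le C(1+\delta)^{-m}\gamma(|g|>\epsilon_1)\lesssim n^{-1}e^{-\sqrt m/2}.
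\]
Summing over $j$ and $a\in\mathcal Z$ completes the proof. \qed

\subsection{The fixed point}

Call $(k,\lambda)$ \emph{regular} if the conclusion of Proposition \ref{prop:four} holds, and $k(x,x)\le\ell$ and $1/\ell\le\lambda\le\ell$ for some $\ell\lesssim1$. We first prove Theorem \ref{thm:main} for regular pairs. Appendix \ref{app:reduce} reduces the general case to this one.

Let $\varphi(x)=k_x\in\HH$ and $\Gamma=\int\varphi\otimes\varphi$. The Woodbury identity gives
\[
c_h(x,y)=\ip{\varphi(x)}{G_h\varphi(y)},\qquad G_h=\Big(\Id+n\int\frac{\varphi\otimes\varphi}h\Big)^{-1}.
\]
The map $\Psi(h)(x)=\lambda+c_h(x,x)$ is monotone, with values in $[\lambda,2\ell]$. So the iteration in Definition \ref{def:system} decreases to a fixed point $\Lambda$. Write $G=G_\Lambda$ and $c=c_\Lambda$, and define
\[
(Mv)(y)=\frac n{\Lambda(y)^2}\int c(x,y)^2v(x)\,\gamma(dx),\qquad\text{so that }\omega=1+M\omega .
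\]

\begin{lemma}\label{lem:fixed}
(a) If $h,1/h\lesssim1$ and $\sup|\Psi(h)-h|\le\eta$ with $\eta$ negligible, then $\sup|h-\Lambda|\lesssim\eta$.

(b) For the norm $\sup|\Lambda v|$, the operator $M$ has norm at most $1-\lambda/2\ell$. Hence $1\le\omega\le(2\ell/\lambda)^2$.
\end{lemma}

\begin{proof}
(a) If $h\le\theta h'$ with $\theta\ge1$, then $G_h\preceq\theta G_{h'}$. Therefore
\[
\Psi(h)\le\lambda+\theta(\Psi(h')-\lambda)\le\big(\theta-(\theta-1)\lambda/2\ell\big)\Psi(h').
\]
Apply this to $(h,\Lambda)$ and $(\Lambda,h)$ with $\theta=\sup\max(h/\Lambda,\Lambda/h)\lesssim1$. We get $(\theta-1)\lambda/2\ell\lesssim\eta$.

(b) We have $n\int c(x,y)^2\Lambda(x)^{-1}\gamma(dx)=\ip{\varphi(y)}{(G-G^2)\varphi(y)}\le\Lambda(y)-\lambda$. So $M(1/\Lambda)\le(1-\lambda/2\ell)/\Lambda$.
\end{proof}

\subsection{Concentration of the resolvent}

Until the variance is treated, the labels are noiseless. Write $\varphi_i=\varphi(x_i)$. For $I\subset[n]=\{1,\dots,n\}$, let $\hat f_I$ be KRR trained on $I$, and set
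\[
G_I=\Big(\Id+\lambda^{-1}\sum_{i\in I}\varphi_i\otimes\varphi_i\Big)^{-1},\quad c_I(x,y)=\ip{\varphi(x)}{G_I\varphi(y)},\quad p_I(x)=\lambda+c_I(x,x),\quad e_I=f-\hat f_I .
\]
For $i\in I$, the Sherman--Morrison formula gives
\begin{gather}
G_I=G_{I-i}-\frac{G_{I-i}\varphi_i\otimes G_{I-i}\varphi_i}{p_{I-i}(x_i)},\qquad\Id-G_I=\sum_{i\in I}\frac{(\varphi_i\otimes\varphi_i)\,G_{I-i}}{p_{I-i}(x_i)},\label{eq:loo1}\\
e_I=e_{I-i}-a_i\,c_{I-i}(\cdot,x_i),\qquad\hat f_I=\sum_{i\in I}a_ik_{x_i},\qquad a_i=\frac{e_{I-i}(x_i)}{p_{I-i}(x_i)}.\label{eq:loo2}
\end{gather}
A prime denotes $I=[n-1]$, and $e=e_{[n]}$. Call $\psi\in\HH$ \emph{admissible} if $\ip\psi{(\Id+n\Gamma)^{-1}\psi}\lesssim1$. Then $\|\psi\|^2\lesssim n$. Every $\varphi(x)$ is admissible.

\begin{lemma}\label{lem:good}
Let $|I|\ge n/2$. Outside a rare event $\mathcal N_I$, which depends only on the samples in $I$, we have $\Id+n\Gamma\lesssim G_I^{-1}$. In that case, for every admissible $\psi$, the function $g=\ip{G_I\psi}{\varphi(\cdot)}$ satisfies
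\begin{equation}\label{eq:g}
\sup|g|\lesssim1,\qquad n\|g\|_2^2\lesssim1,\qquad n\|g\|_4^4=\negl .
\end{equation}
The same holds with $G_h$ in place of $G_I$, if $\lambda\le h\le2\ell$.
\end{lemma}

\begin{proof}
We use the Bernstein inequality of \cite{HKZ}. Let $X_1,\dots,X_N$ be i.i.d., symmetric and centered, with $X_1\preceq\Id$, $\|\EE X_1^2\|\le v$ and $\Tr\EE X_1^2\le v\bar k$. Then the top eigenvalue of their average exceeds $\sqrt{2vt/N}+t/3N$ with probability at most $\bar kt/(e^t-t-1)$. The bound is dimension-free, so it extends to operators by finite-rank compression.

Take $X_i=(\Gamma+u)^{-1/2}(\Gamma-\varphi_i\otimes\varphi_i)(\Gamma+u)^{-1/2}$ with $u=\ell D^3/n$, $v=\bar k=\ell/u$ and $t=D^2$. Outside a rare event, $\Gamma\preceq2|I|^{-1}\sum_{i\in I}\varphi_i\otimes\varphi_i+u$. This is the first claim. It implies
\[
\|g\|_\HH^2+n\|g\|_2^2=\ip{G_I\psi}{(\Id+n\Gamma)G_I\psi}\lesssim\ip\psi{G_I\psi}\lesssim1,
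\]
and regularity gives \eqref{eq:g}. For $G_h$ the first claim is immediate.
\end{proof}

Let $r=f-Sf$, fix $A$, and put
\[
\BB=\|r\|_2^2+\EE\|e\|_2^2+n^{-A}\|f\|_p^2 .
\]
We always have $e_I(y)^2\lesssim f(y)^2+\sum_if(x_i)^2$. By H\"older's inequality, rare events therefore contribute at most $\BB/n$ to the quadratic expectations below. By \eqref{eq:loo2} and \eqref{eq:g}, $\EE\|e_I-e_{I-i}\|_2^2\lesssim(\EE\|e_{I-i}\|_2^2+\BB)/n$. Hence
\begin{equation}\label{eq:stable}
\EE\|e_I-e\|_2^2\lesssim\BB/n\qquad\text{for }|I|\ge n-2 .
\end{equation}

\begin{lemma}\label{lem:conc}
Let $\psi_y$ be admissible uniformly in $y$, and let $\Delta(y)=\ip{\psi_y}{(G'-G)\varphi(y)}$. Then
\[
\EE\int e'(y)^2\Delta(y)^2\,\gamma(dy)\le\negl\cdot\BB .
\]
In particular this holds for $\Delta=p'-\Lambda$.
\end{lemma}

\begin{proof}
\emph{Step 1: the mean.} Let $\bar p=\EE p'$ and $\bar G=G_{\bar p}$. The Efron--Stein inequality, \eqref{eq:loo1} and \eqref{eq:g} give
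\[
\operatorname{Var}p'(x)\lesssim n\,\EE\|c_{[n-2]}(x,\cdot)\|_4^4=\negl\qquad\text{uniformly in }x .
\]
The second identity in \eqref{eq:loo1} and exchangeability give
\[
\bar G-\EE G_{[n]}=n\,\EE\int\bar G\,(\varphi\otimes\varphi)\,G'\Big(\frac1{p'}-\frac1{\bar p}\Big)d\gamma+(\Id-\bar G)\,\EE(G'-G_{[n]}).
\]
Evaluate this between admissible vectors $\psi$ and $\tilde\psi$. By Cauchy--Schwarz and \eqref{eq:g}, the first term is
\[
\lesssim n\Big(\int\ip{\bar G\psi}\varphi^2\operatorname{Var}p'\Big)^{1/2}\Big(\EE\int\ip{G'\tilde\psi}\varphi^2\Big)^{1/2}=\negl .
\]
By \eqref{eq:loo1} and \eqref{eq:g}, $\EE(G'-G_{[n]})$ is $\lesssim1/n$ between admissible vectors. Also $(\Id-\bar G)\psi$ is admissible, since $\|\bar G\psi\|\lesssim1$. So $\ip\psi{(\EE G'-\bar G)\tilde\psi}$ is negligible.

Taking $\psi=\tilde\psi=\varphi(x)$ gives $\sup|\Psi(\bar p)-\bar p|=\negl$. By Lemma \ref{lem:fixed}, $\sup|\bar p-\Lambda|=\negl$, so $\bar G$ lies between $(1\pm\negl)G$. Thus $\sup_y|\EE\Delta(y)|=\negl$.

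\emph{Step 2: deviations come from single samples.} Let $I=[n-1]$ and let $\FF_i$ be generated by $x_1,\dots,x_i$. For fixed $y$,
\[
\Delta(y)-\EE\Delta(y)=\sum_{i\in I}\big(V_i-\EE[V_i|\FF_{i-1}]\big),\qquad V_i=\EE\big[\ip{\psi_y}{(G_I-G_{I-i})\varphi(y)}\,\big|\,\FF_i\big].
\]
Let $\chi_i(y,x)=\EE[c_{I-i}(y,x)^4|\FF_{i-1}]$, which is symmetric in $(y,x)$. Let $\mathcal A_i$ be the event $\PP(\mathcal N_{I-i}|\FF_{i-1})\le n^{-10}$. Its complement is rare by Markov's inequality. By \eqref{eq:loo1}, \eqref{eq:g} and Jensen's inequality, there is a negligible $\eta\ge n^{-1/20}$ such that on $\mathcal A_i$
\begin{equation}\label{eq:incr}
\EE[V_i^2|\FF_{i-1}]\le\frac{\eta^9}n,\qquad\sup_y\int\chi_i(y,x)\gamma(dx)\le\frac{\eta^9}n,\qquad V_i^4\lesssim\chi_i(y,x_i)+n^{-8}.
\end{equation}

Freedman's inequality \cite{Fr} applies to a martingale with increments bounded by $b$. The probability that it exceeds $z$ in absolute value, while its predictable variation is at most $v$, is at most $2\exp(-z^2/(2v+2bz))$. Apply it to the centered variables $V_i1\{|V_i|\le\eta^2\}$. Their sum is at most $\eta$ in absolute value outside a rare event. On $\bigcap_i\mathcal A_i$, the conditional means of the discarded parts sum to at most $\eta^7$.

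Outside a rare event, then, $\Delta(y)$ is negligible unless some $|V_i|>\eta^2$, and $|\Delta(y)|\lesssim1$ in any case. So outside a rare event,
\[
\Delta(y)^2\lesssim\negl+\eta^{-8}\sum_{i\in I}1_{\mathcal A_i}\,\chi_i(y,x_i).
\]

\emph{Step 3: decoupling.} By \eqref{eq:loo2}, $e'(y)^2\lesssim e_{I-i}(y)^2+e_{I-i}(x_i)^2$. None of $e_{I-i}$, $\chi_i$ and $\mathcal A_i$ depends on $x_i$. Integrate over $(y,x_i)$, using the symmetry of $\chi_i$, \eqref{eq:incr} and \eqref{eq:stable}:
\[
\EE\int e'(y)^2\,1_{\mathcal A_i}\,\chi_i(y,x_i)\,\gamma(dy)\lesssim\frac{\eta^9}n\,\BB .
\]
Summing over $i$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} for regular pairs}

\emph{Bias.} Let $u=\hat f_{[n]}-Sf=r-e$ and $u'=r-e'$. Let $\mathcal C$ be the integral operator with kernel $c$, so that $\|\mathcal C\|\lesssim1/n$. In $\HH$ we have $Sf=nG\int\varphi f/\Lambda$. With \eqref{eq:loo2} this gives $G^{-1}u=\sum_ia_i\varphi_i-n\int\varphi\,e/\Lambda$, that is,
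\[
u=\sum_{i=1}^na_i\,c(\cdot,x_i)-n\,\mathcal C(e/\Lambda).
\]
For any random function $v$ that is symmetric in the samples, it follows that
\begin{equation}\label{eq:key}
\EE\ip vu=n\,\EE\Big[\frac{e'(x_n)}{p'(x_n)}(\mathcal Cv)(x_n)\Big]-n\,\EE\ip{\mathcal Cv}{e/\Lambda},
\end{equation}
with inner products in $L^2(\gamma)$. Lemma \ref{lem:conc} and \eqref{eq:stable} give
\begin{equation}\label{eq:close}
\EE\|e'/p'-e/\Lambda\|_2^2+\EE\|u'-u\|_2^2\le\negl\cdot\BB .
\end{equation}
For deterministic $v$, \eqref{eq:key} and \eqref{eq:close} show that $\|\EE u\|_2^2\le\negl\cdot\BB$.

Now take $v=\omega u$ and insert $u=u'+a_nc'(\cdot,x_n)$ in the first term of \eqref{eq:key}:
\[
\EE\ip{\omega u}u=n\,\EE\ip{\mathcal C(\omega u')}{e'/p'}-n\,\EE\ip{\mathcal C(\omega u)}{e/\Lambda}+\EE\int\frac{e'(y)^2}{p'(y)^2}\ip{\psi_y}{G'\varphi(y)}_\HH\,\gamma(dy),
\]
where $\psi_y=n\int\omega(x)c(y,x)\varphi(x)\gamma(dx)$. By \eqref{eq:close}, the first two terms cancel up to $\negl\cdot\BB$. The vectors $\psi_y$ are admissible, because $\ip{\psi_y}{(\Id+n\Gamma)^{-1}\psi_y}\le n\|\omega\,c(y,\cdot)\|_2^2\lesssim1$. Lemma \ref{lem:conc} therefore lets us replace $G'$ by $G$ and $p'$ by $\Lambda$ in the last term. Since $\ip{\psi_y}{G\varphi(y)}/\Lambda(y)^2=(M\omega)(y)=\omega(y)-1$, we obtain
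\[
\EE\int\omega u^2=\EE\int(\omega-1)e^2+\negl\cdot\BB .
\]
On the other hand, $e=r-u$ and the bound on $\EE u$ give
\[
\EE\int\omega e^2=\int\omega r^2+\EE\int\omega u^2+\negl\cdot\BB .
\]
Combining the two identities yields $\EE\|e\|_2^2=\int\omega r^2+\negl\cdot\BB$. As $\omega\ge1$, this implies
\begin{equation}\label{eq:bias}
\Big|\EE\|e\|_2^2-\int\omega r^2\Big|+\|\EE u\|_2^2\le\negl\cdot\Big(\int\omega r^2+n^{-A}\|f\|_p^2\Big).
\end{equation}
By \eqref{eq:stable}, the same holds with $e'$ in place of $e$.

\emph{Variance.} The noise adds $\sum_i\varepsilon_i\,c_{[n]-i}(\cdot,x_i)/p_{[n]-i}(x_i)$ to the predictor. So it adds $\sigma_\varepsilon^2\mathcal V$ to the expected risk, where
\[
\mathcal V=n\,\EE\iint\frac{c'(x,y)^2}{p'(y)^2}\,\gamma(dx)\gamma(dy).
\]
For the target $k_x$ we have $e'=c'(x,\cdot)$ and $r=c(x,\cdot)$. Apply Lemma \ref{lem:conc} to these targets and integrate over $x$. This replaces $p'(y)$ by $\Lambda(y)$, at a cost of $\negl\cdot(n\iint c^2+n^{1-A})$. Then apply \eqref{eq:bias} to the target $k_y$, for each $y$. Since $n\iint c^2\lesssim\int M\omega$, we find
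\[
\mathcal V=(1+\negl)\int M\omega+O(n^{1-A})=(1+\negl)\int(\omega-1)+O(n^{1-A}).
\]
As $A$ is arbitrary, this proves the theorem for regular pairs. \qed

\subsection{Reduction to regular pairs}\label{app:reduce}

Write $\hat f_\lambda(x)=\sum_iw_i(x)y_i$. The weights satisfy $|w(x)|^2\le k(x,x)/\lambda_{\min}(K+\lambda\Id)$. Radial kernels with $\lambda\ge D^{-C_0}$ are regular by Proposition \ref{prop:four}. Two cases remain.

\emph{Polynomial kernels.} Let $k^\circ$ be the kernel truncated to $E=\{|x|\le D\}$. Its RKHS consists of functions $g1_E$, with $g$ a polynomial of degree at most $M_0$. Hypercontractivity gives $\|g\|_4\le C\|g\|_2$. Since $E^c$ is rare, it follows that $\|g\|_4\le2C\|g1_E\|_2$. So $(k^\circ,\lambda)$ is regular. The two predictors agree at $x$ unless $x$ or some $x_i$ lies outside $E$. By H\"older's inequality and the bound on $|w|$, this rare event contributes $O(n^{-A})(\|f\|_p^2+\sigma_\varepsilon^2)$ for every $A$.

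\emph{Rough kernels.} Let $\alpha'=\max(\alpha,2)$. The vector $(\sigma_j)$ is majorized by the one with exponent $\alpha'$. By concavity of the logarithm,
\begin{equation}\label{eq:smallball}
\sup_x\int e^{-2t|x-y|^2}\gamma(dy)=\prod_j(1+4t\sigma_j)^{-1/2}\le\prod_{j\le d}(1+2tj^{-\alpha'})^{-1/2}.
\end{equation}
Let $t_1=D^{2\alpha'}$. Split $k=k^\circ+k^\bullet$ according to $t\le t_1$ or $t>t_1$, and put $\lambda^\circ=\lambda+\mu((t_1,\infty))$. Then $(k^\circ,\lambda^\circ)$ is regular. By \eqref{eq:smallball} and $d\ge D^2$, we have $\sup_x\|k^\bullet_x\|_2\le e^{-cD^2}$.

Outside a rare event, the values of $k^\bullet$ at all distinct pairs among $x,x_1,\dots,x_n$ are at most $e^{-c'D^2}$. Then $K+\lambda\Id$ and $K^\circ+\lambda^\circ\Id$ differ by $O(n^{-A})$, and so do the two weight vectors.

To control the rare event, let $\varrho=\min_{i\ne j}|x_i-x_j|$. For $t\ge\log(2n)/\varrho^2$, the Gaussian Gram matrix is at least $\Id/2$ by diagonal dominance. So $1/\lambda_{\min}(K)\le C(1+D/\varrho^2)^\nu$. By \eqref{eq:smallball}, each negative moment of $|x_1-x_2|$ is bounded for large $n$. Hence each moment of $|w(x)|$ is polynomially bounded, and H\"older's inequality applies as above.

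It remains to compare the deterministic quantities. For $\lambda^\circ/2\le h\lesssim1$, formula \eqref{eq:ch} gives $c_h=c^\circ_h+k^\bullet+O(n^{-A})$ uniformly. Thus $\Psi(h)=\Psi^\circ(h)+O(n^{-A})$. The iteration for $\Lambda$ therefore stays above $\lambda^\circ/2$, and Lemma \ref{lem:fixed}(a) gives $\sup|\Lambda-\Lambda^\circ|=O(n^{-A})$. It follows that $\|S-S^\circ\|$ and $\sup_y\|c(\cdot,y)-c^\circ(\cdot,y)\|_2$ are $O(n^{-A})$. By Lemma \ref{lem:fixed}(b), so is $\sup|\omega-\omega^\circ|$. This completes the proof of Theorem \ref{thm:main}. \qed

\section{Proofs of the Corollaries}\label{app:cor}

Let $r_\star=f-S_\star f$. We use the resolvent identities
\begin{equation}\label{eq:resolvent}
S-S_\star=S_\star(\lambda_\star-\Lambda)(\Lambda+nT)^{-1},\qquad f=(\Lambda+nT)\frac r\Lambda=(\lambda_\star+nT)\frac{r_\star}{\lambda_\star}.
\end{equation}
By \eqref{eq:g}, the rows and columns of the kernels of $S$ and $S_\star$ have squared norm $\lesssim n$. Suppose that $\Lambda\ge c\lambda_\star$ everywhere, and that $\Lambda=(1+o(1))\lambda_\star$ outside a set $B$. Then \eqref{eq:resolvent} gives
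\begin{equation}\label{eq:HS}
\|S-S_\star\|_{\rm HS}^2\le o(1)\Tr S_\star^2+D^Cn\gamma(B).
\end{equation}

\subsection{Proof of Corollary \ref{cor:weak}}

Truncating a polynomial kernel changes $T$ by $O(n^{-A})$ in trace norm, which is within the stated error. Both $\Lambda-\lambda$ and $\Lambda^2(\omega-1)$ have the form $\ip{\varphi(x)}{U\varphi(x)}$. Here $U=G$ or $U=nG(\int\omega\,\varphi\otimes\varphi)G$, so $\|U\|\le1+\sup\omega\Lambda$.

For a radial kernel, $\|U\|=O(1)$ and $\varphi$ has a modulus of continuity independent of $d$. For a polynomial kernel, $\|U\|\lesssim1$. Markov's inequality for polynomials, applied on segments, shows that $\varphi$ has Lipschitz constant $\lesssim1$ on $\{|x|\le D\}$.

Since $\sigma_1\le d^{\alpha-1}\le n^{-c}$, Gaussian concentration shows that the $n^{-c/4}$-neighborhood of any set of measure at least $1/3$ has a rare complement. So there are constants $\bar\Lambda$ and $\bar\omega$ with $\Lambda=\bar\Lambda+o(1)$ and $\omega=\bar\omega+o(1)$ outside a rare set $B$.

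Integrating the equation for $\Lambda$ gives $\bar\Lambda=\lambda+F_T(\bar\Lambda/n)+o(1)$. The function $F_T$ is bounded, $F_T(u)/u$ decreases, and $\lambda>0$ is fixed. Hence $\bar\Lambda=\lambda_\star+o(1)$. Since $\|r\|_p\le n^C\|f\|_p$, \eqref{eq:resolvent} gives
\[
\|r-r_\star\|_2\le\|(1-\lambda_\star/\Lambda)r\|_2\le o(1)\|r\|_2+O(n^{-A})\|f\|_p .
\]
Integrating the equation for $\omega$ and using \eqref{eq:HS} gives
\[
\int(\omega-1)=(1+o(1))\,\bar\omega\Tr S_\star^2/n+O(n^{-A}).
\]
Also $\Tr S_\star^2/n\le1-\lambda/\lambda_\star$ stays away from $1$. So $\bar\omega\sim(1-\Tr S_\star^2/n)^{-1}$, and the first claim follows from Theorem \ref{thm:main}.

For $\alpha<1$, all but $o(1)$ of $\Tr\Sigma$ is carried by eigenvalues of size $d^{-1+o(1)}$. So level $m$ of \eqref{eq:hermite} has trace $\xi_m$, carried up to $o(1)$ by eigenvalues of size $d^{-m+o(1)}$. For non-integer $\kappa$ this gives $F_T(\lambda_\star/n)\to\sum_{m>\kappa}\xi_m$ and $\Tr S_\star^2=o(n)$. Finally,
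\[
\EE\|\hat f_\lambda-Sf\|_2^2=\EE R(\hat f_\lambda)-\|r\|_2^2+2\ip r{\EE\hat f_\lambda-Sf}\to0,
\]
and $\|Sf-S_\star f\|_2\to0$. \qed

\subsection{Proof of Corollary \ref{cor:strong}}

We start with a lower bound on $\Lambda$. Keeping only the bandwidths above $t$ in \eqref{eq:var}, and using \eqref{eq:ch}, we get
\[
c(x,x)\ge\mu((t,\infty))-D^Cn\int e^{-2t|x-y|^2}\gamma(dy).
\]
Let $z$ be the first coordinate of $\Sigma^{-1/2}x$. For $1\ll t\ll d^\alpha$, the integral is at most $\exp(-c_1t^{1/\alpha}-(1-o(1))z^2/2)$ for a constant $c_1>0$. Fix $\epsilon\in(0,1]$ and take $t=(3\epsilon D/c_1)^\alpha$. For large $n$,
\begin{equation}\label{eq:lower}
\Lambda(x)\ge\lambda+c_2\,\epsilon^{-\alpha\nu}\tau_n\qquad\text{whenever }z^2\ge2(1-\epsilon)D ,
\end{equation}
with $c_2>0$ independent of $\epsilon$.

\emph{(i)} Lemma \ref{lem:diag} gives $\lambda_\star\sim\lambda+\tau_n$. With $\epsilon=1$, \eqref{eq:lower} shows that $\Lambda/\lambda_\star$ is bounded below everywhere. By Lemma \ref{lem:diag} and monotonicity in $h$, both $c_\Lambda(x,x)$ and $c_{\Lambda/2}(x,x)$ equal $(1+o(1))\tau_n$ outside a set $B$ of negligible measure. So \eqref{eq:HS} applies.

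Let $s=\lambda_\star/n$. Use Proposition \ref{prop:spec} for $|\log v|\le\log^2D$, and $N_T(sv)\le1/(sv)$ otherwise. This gives
\[
\Tr S_\star^2=\int_0^\infty N_T(sv)\frac{2v\,dv}{(1+v)^3}\sim\frac{\alpha\nu\tau_n}{sD},\qquad\text{hence}\qquad\int M1=\frac{\|S\|_{\rm HS}^2}n\sim\frac{\alpha\nu\tau_n}{\lambda_\star D}.
\]

Next, insert the minimizer for $\Lambda$ into \eqref{eq:var} for $\Lambda/2$. For $x\notin B$ this gives
\[
n\int c(x,y)^2\Lambda(y)^{-1}\gamma(dy)\le2\big(c_\Lambda-c_{\Lambda/2}\big)(x,x)=o(\tau_n).
\]
Moreover $n\int_Bc(x,y)^2\gamma(dy)$ has integral $\lesssim\gamma(B)$ in $x$, by symmetry. So $M1=o(1)$ outside a set of negligible measure.

The adjoint of $M$ is $M^*v=\Lambda^2M(v/\Lambda^2)$. Hence $v=\sum_{j\ge1}M^{*j}1$ satisfies $0\le v\lesssim1$, and
\[
\int(\omega-1)=\int v=\int M1+\int v\,M1=\int M1+o(1)\int v+\negl .
\]
This proves (i).

\emph{(ii)} By \eqref{eq:resolvent},
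\[
r-r_\star=S_\star(1-\lambda_\star/\Lambda)r,\qquad r=\frac\Lambda{\lambda_\star}\big(r_\star+(\Lambda+nT)^{-1}(\lambda_\star-\Lambda)r_\star\big).
\]
So $\|r\|_2\lesssim\|r_\star\|_2\lesssim\|r\|_2$. Since $1\le\omega\lesssim1$, the claim follows.

\emph{(iii)} Fix a small $\epsilon>0$ and let $E=\{z^2\ge2(1-\epsilon)D\}$. Let $a$ be the point on the first axis with $z=\sqrt{(2-\epsilon)D}$. For a constant $t_2$, large in terms of $\epsilon$, put
\[
g(x)=\int_{t_2}^{2t_2}e^{-t|x-a|^2}\mu(dt).
\]
Then $\|g\|_\HH\le1$, and $\|g\|_2^2$ is at least a constant times $n^{-1+\epsilon/2}$. Hence $\|g-S_\star g\|_2^2\le\lambda_\star/n=o(\|g\|_2^2)$. The measure $g^2\gamma$ is a mixture of Gaussians. In each of them, $z$ has variance at most $1$ and mean $(1-O(1/t_2))\sqrt{(2-\epsilon)D}$. So $\|g1_{E^c}\|_2=o(\|g\|_2)$.

Define $b=g1_E/(\Lambda-\lambda_\star)$ and $f=(\Lambda+nT)b$, so that $\sup|f|\lesssim n$. By \eqref{eq:resolvent},
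\[
r=\Lambda b,\qquad r_\star=\lambda_\star b+(\Id-S_\star)(g1_E).
\]
By \eqref{eq:lower}, $\|r\|_2\ge(1-o(1))\|g\|_2$, while $\|r_\star\|_2\le(C\epsilon^{\alpha\nu}+o(1))\|g\|_2$ with $C$ independent of $\epsilon$. Since $\omega\ge1$ and $\Tr S_\star^2=o(n)$, Theorem \ref{thm:main} gives
\[
\liminf_{n\to\infty}\EE R(\hat f_0)/\mathsf R_\star\ge C^{-2}\epsilon^{-2\alpha\nu}.
\]
Letting $\epsilon\to0$ slowly enough with $n$ proves (iii). \qed

\end{document}
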